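# Exact Perturbation Stability beyond Gaussian Noise: Risk-Sensitive Diffusion on Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ruiz Luyten and van der Schaar proved that their risk-sensitive SDE gives noisy samples the exact marginals of a clean diffusion process only if the noise is Gaussian. We show that, on bounded data, a nonlinear forward step achieves this *perturbation stability* for **every bounded noise law**. If the data have norm at most $L$ and the noise has norm at most $r$, a diffusion variance $s^2\ge1000\,r(L+r)$ suffices in any dimension, and this order is optimal. The step discards at most an exponentially small fraction of the samples. For each fixed bounded noise we also find the sharp threshold as $L\to\infty$, attained without discarding anything. It is $s^2=(1+o(1))L/\beta$, where $\beta$ is the distance from real space to the complex zeros of the moment-generating function of the noise. Finally, if several noisy samples may be pooled, exact stability on bounded data holds for every noise law at every positive noise level.

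## 1 Introduction

**Stability for Gaussian noise.** Li et al. (2024) train diffusion models on samples whose noise law is specified by a risk vector. They modify the forward SDE so that a noisy sample acquires the same marginal as a diffused clean sample. Their main result (their Theorem 3.1) says that this is possible exactly when the noise is diagonal Gaussian and the time lies in a stability interval. For other noises, their Theorem 3.2 minimizes an instability measure, whose minimum is not zero.

**Approximate stability for other noises.** Other work controls the remaining bias in terms of the diffusion variance $s^2$. Daras et al. (2025) bound it by $O(1/s)$ in total variation for distributions of bounded support. Lou et al. (2024) obtain an error exponentially small in $s^2$ for uniform, Erlang and Laplace noise. We know of no earlier result that gives zero error for general bounded noise.

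**Exact stability on bounded data.** The SDE of Li et al. is linear in the sample, and it makes no use of the range of the data. Relaxing only one of these restrictions still leaves Gaussian noise as the only stable case. We show that relaxing both admits all bounded noises, including discrete, skewed and correlated ones. This setting is common: if clean and observed samples both have a bounded range, the additive noise is automatically bounded.

**Contributions.**

- We prove exact stability for all bounded noises, under a dimension-free condition of optimal order (Theorem 3.1).
- We locate the start of the stability interval, with its sharp constant, for every bounded noise in every dimension (Theorem 3.2).
- We show that neither boundedness assumption can simply be dropped (Theorem 3.3), and that pooling samples removes all conditions on the noise and the time (Theorem 3.4).

## 2 Preliminaries

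### 2.1 Background of Diffusion Models

Write $\theta\sim p_0$ for a clean sample in $\mathbb R^D$, and $\gamma_s$ for the density of $\mathcal N(0,s^2I)$. The usual forward SDEs (Song et al., 2021) have marginals
$$p_t=\operatorname{Law}\big(u(t)(\theta+s(t)\eta)\big),\qquad \eta\sim\mathcal N(0,I).$$
Here $u(t)>0$ is a known scale and the *noise level* $s(t)$ increases with $t$. Producing $p_t$ is therefore the same as producing $p_0*\gamma_s$ for $s=s(t)$.

### 2.2 Problem Setup

We observe $y=\theta+\epsilon$, where $\epsilon\sim\rho$ is independent of $\theta$. As in Li et al., $\rho$ is known from the risk vector and $p_0$ is unknown. Each value of the risk vector is treated separately, so we omit it from the notation. We write $|\cdot|$ for the Euclidean norm and $K_L=\{\theta:|\theta|\le L\}$. Throughout, $L,r,s>0$.

## 3 Method: Risk-sensitive Kernels

### 3.1 Basic Definitions

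**Definition 3.1 (Stable kernel).** A *risk-sensitive kernel* is a sub-Markov kernel $Q(y,dx)$ on $\mathbb R^D$. Its missing mass is the probability of discarding $y$. It is *stable at level $s$ on $K$*, with *discard rate* $\delta\in[0,1)$, if
$$\mathbb E\,Q(\theta+\epsilon,\cdot)=(1-\delta)\,\mathcal N(\theta,s^2I)\qquad\text{for all }\theta\in K.\tag{1}$$
It is *lossless* if $\delta=0$.

*Remark 3.1.* By (1), the retained outputs have law exactly $p_0*\gamma_s$ for every $p_0$ on $K$. This is the perturbation stability of Li et al., and their instability measure, taken over such $p_0$, is zero. Adding Gaussian noise gives stability at all higher levels, so the stable times form an interval.

*Remark 3.2.* Our lossless kernels have densities. They can therefore be realized by an SDE started at $y$, using the drift of Föllmer (1985) for the terminal law $Q(y,\cdot)$. The drift has to be nonlinear. For a linear SDE, taking $p_0$ to be a point mass already forces $\rho$ to be Gaussian, by the theorem of Cramér (1936).

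**Definition 3.2 (Zero-free width).** For bounded noise, put $M(z)=\mathbb E e^{z\cdot\epsilon}$ for $z\in\mathbb C^D$, where the dot product is bilinear. Define
$$\beta=\inf\{|b|:\ M(a+ib)=0,\ a,b\in\mathbb R^D\}.$$

### 3.2 Main Theory

Three questions organize the results. All proofs are in the appendices.

1. Which non-Gaussian noises allow exact stability?
2. Where does their stability interval begin?
3. What remains true without boundedness?

**Answer to the 1st question.** Every bounded noise does.

**Theorem 3.1 (Exact stability for bounded noise).** Let $\rho$ be any probability law on $K_r\subset\mathbb R^D$, and suppose that
$$s^2\ge1000\,r(L+r).\tag{2}$$

1. There is a kernel that is stable at level $s$ on $K_L$, with $\delta\le2e^{-s^2/(300r^2)}$.
2. If also $s^3\ge1000\sqrt D\,r^2(L+r)$, there is a lossless one. This condition follows from (2) when $s\ge r\sqrt D$, and in particular when $D\le1000$.

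Condition (2) is optimal up to its constant. For all $D,L,r$, there is a law on $K_r$ for which stability on $K_L$ with $\delta\le1/2$ forces $s^2\ge r(L+r)/60$.

The kernel is built one output point $x$ at a time. We tilt the noise towards $x$ and invert it approximately by a finite series, which gives a positive function. We then solve for the residual exactly. On bounded data, this last correction is too small to destroy positivity.

Taking products of one-dimensional kernels covers entry-wise risk vectors.

**Corollary 3.1 (Entry-wise risks).** Suppose the $\epsilon_j$ are independent, $|\epsilon_j|\le r_j$ and $|\theta_j|\le L_j$. In any dimension, a lossless stable kernel exists when $s^2\ge1000\max_j r_j(L_j+r_j)$.

**Answer to the 2nd question.** To leading order, the threshold depends on the noise only through $\beta$.

**Theorem 3.2 (Sharp stability interval).** Let $\rho$ be a law on $K_r$ other than a point mass. Then $\pi/(2r)\le\beta<\infty$, and the following hold.

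1. If some kernel is stable at level $s$ on $K_L$, with any discard rate, then
$$L\le\beta s^2+(\sqrt D+2)s+4r.\tag{3}$$
2. For each $0<\ell<\beta$ there is $s_0=s_0(\rho,\ell)$ such that a lossless stable kernel on $K_L$ exists whenever $s\ge s_0$ and $L+r\le\ell s^2$.

Consequently, whether or not discarding is allowed, the infimum $s_*(L)$ of the stable levels satisfies
$$\lim_{L\to\infty}\frac{s_*(L)^2}{L}=\frac1\beta .$$

For uniform noise on $[-r,r]$, we have $M(z)=\sinh(rz)/(rz)$ and $s_*^2\sim rL/\pi$. For fair signs $\pm r$, we have $M(z)=\cosh(rz)$ and $s_*^2\sim2rL/\pi$. The latter constant is the largest possible in any dimension.

**Answer to the 3rd question.** For a single noisy sample, both boundedness assumptions matter.

**Theorem 3.3 (Obstructions).** Assume one of the following.

- (a) $K=\mathbb R^D$.
- (b) $K$ has nonempty interior, and $\rho$ has a smooth density with $\|\partial^\alpha\rho\|_{L^1}\le C^{|\alpha|+1}\alpha!$ for some $C$ and all multi-indices $\alpha$.

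Then a stable kernel at level $s$ on $K$ exists if and only if $\rho$ is Gaussian, possibly degenerate, with covariance $\preceq s^2I$.

Separately, if $\rho$ has a positive density with Lipschitz logarithm, then no kernel is stable on a set containing two points.

Case (a) is classical for Markov kernels (Boll, 1955; Torgersen, 1991). Case (b) includes every noise with a nondegenerate Gaussian convolution factor. The last statement covers Laplace and Cauchy noise. On bounded data, these obstructions disappear if one output may use several samples.

**Theorem 3.4 (Pooling).** Fix any law $\rho$ on $\mathbb R^D$ and any $L,s>0$. There is a randomized procedure that, for every $p_0$ on $K_L$, reads an almost surely finite number of independent samples from $p_0*\rho$ and returns an exact sample from $p_0*\gamma_s$.

This is an existence result. It gives no bound on the expected number of samples read.

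### 3.3 Optimization and Sampling

A stable kernel converts a noisy sample into a Gaussian-corrupted one. The Gaussian training algorithm of Li et al. then applies.

**Proposition 3.1 (Unbiased loss).** Let $Q$ be stable at level $s_1$ on the support of $p_0$, and let $x$ be a retained output. For $s(t)>s_1$, set $\sigma^2=s(t)^2-s_1^2$ and $x_t=u(t)(x+\sigma\eta)$, with $\eta\sim\mathcal N(0,I)$ independent. Then every score model $\mathsf S\in L^2(p_t)$ satisfies
$$\mathbb E\Big|\mathsf S(x_t)+\frac{\eta}{u(t)\sigma}\Big|^2=\mathbb E_{p_t}|\mathsf S-\nabla\log p_t|^2+C_t,$$
where $C_t$ does not depend on $\mathsf S$.

*Proof.* By (1), $x_t\sim p_t$. Differentiating the Gaussian convolution gives $\nabla\log p_t(x_t)=-\mathbb E[\eta\mid x_t]/(u(t)\sigma)$, as in Vincent (2011). Now expand the square. ∎

Generation uses the ordinary reverse SDE.

## 4 Related Work

**Diffusion models from noisy data.** The stability question and its Gaussian solution are due to Li et al. (2024). Daras et al. (2024) also train exactly from Gaussian-corrupted data. Daras et al. (2025) handle unknown corruptions, which we do not, and note that their bias persists at finite noise levels. Kruse et al. (2026) treat Poisson, binomial, Gamma and negative-binomial measurements by matching the generative process to the noise. We keep the Gaussian process, so samples with different noise laws can train one model.

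**Comparison of experiments.** Lossless stability is domination in the sense of Blackwell (1953). The closest earlier work is Lou et al. (2024). They solve the analogue of (1) with a signed kernel and then remove its negative part. For uniform noise on $[-\frac12,\frac12]$, with $|\theta|\le\frac12$ and a Gaussian target, their error bound is exponentially small in $s^2$. Theorem 3.1 shows that the optimal error is zero once $s^2\ge500$. Their reductions come with running-time guarantees, whereas ours do not.

**Borrowed tools.** We follow Lou et al. in starting from a signed solution, an idea also behind deconvolution kernels (Stefanski and Carroll, 1990). Inversion by a Neumann series is classical. Pomatto et al. (2020) combine a convolution series with a wide Gaussian to gain positivity in a different problem. Lemma A.1 is a quantitative form of the division method of Malgrange (1956) and Ehrenpreis. Theorem 3.4 rests on the Bernoulli factory of Keane and O'Brien (1994), used with sample access as in Dughmi et al. (2017).

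## 5 Conclusion

On bounded data, exact perturbation stability holds for every bounded noise, and the stability interval begins at variance $(1+o(1))L/\beta$. The results assume that the noise law is known, and the numerical constants are not optimized. Two questions remain open. One is efficient evaluation of the kernels. The other is whether (2) alone gives a lossless kernel for correlated noise in arbitrarily high dimension.

# Appendix

## A Exact Inversion of a Bounded Noise

In Appendices A–C, $|\epsilon|\le r$. Put $TF(\theta)=\mathbb EF(\theta+\epsilon)$. For $a\in\mathbb R^D$, the symbols $\mathbb E_a,T_a,M_a$ refer to the tilted law $e^{a\cdot\epsilon}\rho(d\epsilon)/M(a)$, which is also supported in $K_r$. Then $M_a(z)=M(a+z)/M(a)$, and
$$T\big(e^{a\cdot y}F(y)\big)(\theta)=M(a)e^{a\cdot\theta}\,T_aF(\theta),\qquad|\log M(a)-\log M(a')|\le r|a-a'|.\tag{4}$$
A kernel for data in $K_L$ needs to be specified only for $|y|\le L+r$.

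The next lemma inverts $T_a$ on a plane wave, even where $M_a(ib)=0$. Its bound does not involve the dimension.

**Lemma A.1 (Division).** For $a,b\in\mathbb R^D$ and $0<\tau\le1$, there is a function $U_{a,b,\tau}(y)$, jointly Borel in all variables, such that
$$T_aU_{a,b,\tau}(\theta)=e^{ib\cdot\theta},\qquad|U_{a,b,\tau}(y)|\le A^{2+\log_2(1/\tau)}e^{\tau|b\cdot y|},\qquad A:=\mathbb E_ae^{4|b\cdot\epsilon|}.$$

*Proof.* The entire function $m(w)=M_a(wb)$ satisfies $m(0)=1$ and $|m|\le A$ on $|w|\le4$. In that disc, the Poisson–Jensen formula gives
$$\log\frac A{|m(w)|}=H(w)+\sum_cG(w,c),\qquad G(w,c)=\log\Big|\frac{16-\bar cw}{4(w-c)}\Big|.$$
Here $H\ge0$ is harmonic and $c$ runs over the zeros of $m$ in the open disc.

Let $\langle\cdot\rangle$ denote the mean over the circle $|w-i|=\tau$, and put $k=3+\log_2(1/\tau)$. We compare the mean of each term with its value at $0$.

- Harnack's inequality gives $\langle H\rangle=H(i)\le\frac53H(0)$.
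- If $|c|\ge2$, Harnack's inequality in $|w|<2$ gives $\langle G(\cdot,c)\rangle=G(i,c)\le3G(0,c)$.
- If $|c|<2$, then $G(0,c)\ge\log2$, and
$$\langle G(\cdot,c)\rangle=\log\frac{|16-i\bar c|}{4\max(\tau,|c-i|)}\le\log\frac8\tau\le k\,G(0,c).$$

Summing gives $\langle\log(A/|m|)\rangle\le k\log A$.

Let $\Pi$ be the finite Blaschke product of the disc $|w-i|<\tau$ formed from the zeros of $m$ in that disc. Then $|\Pi|=1$ on the circle. The quotient $O=m/\Pi$ is holomorphic near the closed disc and has no zeros inside. Jensen's formula gives $|O(i)|=\exp\langle\log|m|\rangle\ge A^{1-k}$. Define
$$U_{a,b,\tau}(y)=\frac1{O(i)}\Big\langle\frac{e^{w\,b\cdot y}}{\Pi(w)}\Big\rangle .$$
The stated bound holds because $|\operatorname{Re}w|\le\tau$ on the circle. By the mean value property,
$$T_aU_{a,b,\tau}(\theta)=\frac{\langle e^{w\,b\cdot\theta}O(w)\rangle}{O(i)}=e^{ib\cdot\theta}.$$
The zeros can be listed as Borel functions of $(a,b,\tau)$, which gives measurability. ∎

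## B Stability for Bounded Perturbation: Proof of Theorem 3.1

Set $\Lambda=L+r$, $N=s^2/r^2$ and $n=\lfloor N/300\rfloor$. Condition (2) implies
$$N\ge1000,\quad n\ge3,\quad300n\le N\le400n,\quad\frac{r\Lambda}{s^2}\le10^{-3},\quad\frac{\Lambda^2}{s^2}\le10^{-6}N.$$
Let $B,B'$ be independent $\mathcal N(0,s^{-2}I)$ vectors. The norms $\|\cdot\|_p$ are taken over them. We always assume $|y|\le\Lambda$.

### B.1 An Exact Signed Solution

Put
$$f(y)=e^{-|y|^2/(2s^2)}=\mathbb Ee^{iB\cdot y},\qquad P(m)=\sum_{k=0}^{n-1}(1-m)^k,$$
so that $mP(m)=1-(1-m)^n$. For $\lambda\in\mathbb R^D$, define
$$V_\lambda=\operatorname{Re}\mathbb E\big[(1-M_\lambda(iB))^n\,U_{\lambda,B,1}\big],\qquad W_\lambda=P(T_\lambda)f+V_\lambda .$$
Lemma A.1 justifies Fubini's theorem and gives $T_\lambda V_\lambda=(I-T_\lambda)^nf$. Hence $T_\lambda W_\lambda=f$.

For an output point $x$, take $\lambda=x/s^2$ and set
$$Q_0(y,x)=\gamma_s(x)\frac{e^{\lambda\cdot y}W_\lambda(y)}{M(\lambda)}=\gamma_s(x-y)\frac{W_\lambda(y)}{f(y)M(\lambda)}.$$
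By (4),
$$\mathbb E\,Q_0(\theta+\epsilon,x)=\gamma_s(x)e^{\lambda\cdot\theta}f(\theta)=\gamma_s(x-\theta).\tag{5}$$

### B.2 Positivity

Fix a vector $v$ with $|v|\le r$. Then $\|B\cdot v\|_p\le\sqrt{p/N}$, which is at most $0.1$ for $p=3n$. Also
$$|1-e^{(iB-y/s^2)\cdot v}|\le|B\cdot v|+e^{0.001}-1 .$$
Averaging over $v$ by Minkowski's inequality gives, for every $\lambda$,
$$\|1-M_\lambda(iB-y/s^2)\|_{3n}\le1/9.\tag{6}$$

The identity $f(y+v)=f(y)\,\mathbb Ee^{(iB-y/s^2)\cdot v}$ holds for every $v\in\mathbb R^D$. Applying it to sums of independent tilted noises gives
$$P(T_\lambda)f(y)=f(y)\,\mathbb EP\big(M_\lambda(iB-y/s^2)\big).\tag{7}$$
By (6), the last expectation differs from $1$ by at most $\sum_{k\ge1}9^{-k}=1/8$.

For the correction $V_\lambda$, let $A$ be as in Lemma A.1 with $(a,b)=(\lambda,B)$. Jensen's inequality and the Gaussian moment-generating function give
$$\mathbb EA^6\le2e^{288/N},\qquad\mathbb Ee^{3|B\cdot y|}\le2e^{9|y|^2/(2s^2)}.$$
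Apply Hölder's inequality with three equal exponents, using (6) at $y=0$:
$$\frac{|V_\lambda(y)|}{f(y)}\le9^{-n}\,2^{2/3}e^{96/N}e^{2\Lambda^2/s^2}\le2\cdot8^{-n}.\tag{8}$$
Therefore $W_\lambda(y)\ge\frac34f(y)$, and $Q_0>0$.

### B.3 Total Mass

Let $h(y)=\int Q_0(y,x)\,dx-1$. Under the density $\gamma_s(x-y)$, we can write $\lambda=y/s^2+B'$. Put
$$\mu=M(\lambda),\qquad m=M(B'+iB),\qquad m'=m/\mu=M_\lambda(iB-y/s^2).$$
By (7),
$$1+h(y)=\mathbb E\frac{P(m')}\mu+\mathbb E\frac{V_\lambda(y)}{f(y)\mu}.$$
Multiplying $P(m')/\mu$ by $1=mP(m)+(1-m)^n$ gives
$$\frac{P(m')}\mu=P(m)-P(m)(1-m')^n+(1-m)^n\frac{P(m')}\mu .$$
Since $\mathbb Ee^{(B'+iB)\cdot v}=1$ for all $v$, every power of $m$ has mean $1$. Hence $\mathbb EP(m)=P(1)=1$.

We now bound the other terms. For $|v|\le r$,
$$|1-e^{(B'+iB)\cdot v}|\le|B\cdot v|+|B'\cdot v|e^{|B'\cdot v|}.$$
The Minkowski and Cauchy–Schwarz inequalities then give
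$$\|1-m\|_{3n}\le0.1+\sqrt{6n/N}\;2^{1/(6n)}e^{3n/N}\le1/4 .$$
Conditioning on $B'$ in (6) gives $\|1-m'\|_{3n}\le1/9$. It follows that $\|P(m)\|_3\le4/3$ and $\|P(m')\|_3\le9/8$. By Jensen's inequality, $1/\mu\le e^{-\lambda\cdot\mathbb E\epsilon}$, so $\|1/\mu\|_3\le e^{0.001+3/(2N)}\le1.003$. Hölder's inequality and (8) now yield
$$|h(y)|\le\tfrac43\,9^{-n}+1.003\big(\tfrac98\,4^{-n}+2\cdot8^{-n}\big)\le2\cdot4^{-n}\le h_*:=2e^{-N/300}.$$
Thus $Q_0/(1+h_*)$ is a sub-Markov density. By (5), it is stable with $\delta\le h_*$. This proves part 1.

### B.4 Removing the Discard Step

Integrating (5) over $x$ gives $Th=0$ on $K_L$. By Section B.2 and (4),
$$Q_0(y,x)\ge q(x):=\tfrac34\gamma_s(x)\exp\Big(-\frac{2\Lambda|x|}{s^2}-\frac{\Lambda^2}{2s^2}\Big).$$
The extra hypothesis of part 2 says that $2\Lambda\sqrt D/s\le N/500$. Jensen's inequality and $N\ge1000$ give
$$\int q\ge\tfrac34\exp\big(-N/500-10^{-6}N\big)\ge h_*.$$
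Hence $Q(y,x)=Q_0(y,x)-h(y)q(x)/\!\int q$ is nonnegative and has mass one. It still satisfies (5) on $K_L$, because $Th=0$ there. This proves part 2.

### B.5 Optimality

Let $\rho$ be uniform on the segment $[-r,r]e_1$. Restrict $\theta$ to the first axis and keep only the first output coordinate. This reduces the problem to $D=1$.

The total variation distance between $\rho$ and its shift by $\theta$ is at most $|\theta|/(2r)$. By (1), it is at least $1-\delta$ times the distance between $\mathcal N(0,s^2)$ and $\mathcal N(\theta,s^2)$. Letting $\theta\to0$ gives
$$\frac{1-\delta}{s\sqrt{2\pi}}\le\frac1{2r}.$$
So $s\ge r/3$ when $\delta\le1/2$. Inequality (3), proved independently below, applies with $\beta=\pi/r$. It gives
$$L+r\le\pi s^2/r+3s+5r\le60s^2/r.\qquad∎$$

## C The Sharp Stability Interval: Proof of Theorem 3.2

If $|b|<\pi/(2r)$, then $\operatorname{Re}M(a+ib)>0$. So $\beta\ge\pi/(2r)$.

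Choose $v$ such that $v\cdot\epsilon$ is not constant. The function $w\mapsto M(wv)$ is entire of exponential type. If it had no zeros, Hadamard's theorem would make it $e^{cw}$, and $v\cdot\epsilon$ would be constant. So $\beta<\infty$.

### C.1 Necessary Condition

Let $Q$ be stable and let $M(a+ib)=0$. Fix $\kappa>0$ and put $S^2=s^2+\kappa^2$. The function
$$F(y)=\int\gamma_\kappa(x-S^2a)\,Q(y,dx)$$
is bounded and nonnegative. On $K_L$ we have $TF(\theta)=(1-\delta)\gamma_S(\theta-S^2a)$. By (4), a positive multiple $G$ of $e^{-a\cdot y}F(y)$ therefore satisfies
$$G\ge0,\qquad T_aG=\gamma_S\ \text{ on }K_L.$$

Suppose that $L>4r+S\sqrt D$. Let $p=\mathbb P(S|\eta|>L-4r)$, with $\eta\sim\mathcal N(0,I)$. By Fubini's theorem,
$$\int_{K_{L-2r}}e^{-ib\cdot\theta}\gamma_S(\theta)\,d\theta=\int G(y)k(y)\,dy,\qquad k(y)=\mathbb E_a\big[e^{-ib\cdot(y-\epsilon)}\mathbf 1_{\{|y-\epsilon|\le L-2r\}}\big].$$
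The left side has modulus at least $e^{-S^2|b|^2/2}-p$.

On the right, $|k|\le1$, and $k=0$ for $|y|>L-r$. For $|y|\le L-3r$, we have $k(y)=e^{-ib\cdot y}M_a(ib)=0$. Since $G\ge0$, the right side has modulus at most
$$\int_{L-3r<|y|\le L-r}G\ \le\int_{L-4r<|\theta|\le L}T_aG\ \le p.$$
Combining these bounds with Gaussian concentration gives
$$e^{-S^2|b|^2/2}\le2p\le2\exp\Big(-\tfrac12\Big(\frac{L-4r}S-\sqrt D\Big)^2\Big).$$
Hence $L\le|b|S^2+(\sqrt D+2)S+4r$. This inequality is trivial if $L\le4r+S\sqrt D$. Letting $\kappa\to0$ and taking the infimum over the zeros proves (3).

### C.2 A Family of Exact Solutions

Fix $\ell<\ell_1<\beta_1<\beta_2<\beta$. Choose $0<\tau\le\beta_1$ with $2\tau\ell<\beta_1^2-\ell_1^2$, and put
$$\omega=\exp\big(-s^2\beta_1^2/2+\tau\ell s^2\big).$$
Then $\omega e^{s^2\ell_1^2/2}$ is exponentially small in $s^2$. From now on, $s$ is large and $|y|\le\ell s^2$. Constants $c,C$ and terms $o(1)$ are uniform in $x,y,a$.

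We first show that
$$|M_a(ib)|\ge c\qquad(a\in\mathbb R^D,\ |b|\le\beta_2).\tag{9}$$
For a real unit vector $v$, the function $r\beta-\log|M_a(wv)|$ is nonnegative and harmonic in $|w|<\beta$. It equals $r\beta$ at $0$. Harnack's inequality gives (9).

Take a smooth even function $0\le\chi\le1$ that equals $1$ on $K_{\beta_1}$ and is supported in $K_{\beta_2}$. With $z=a+ib$, define
$$q_a(y,x)=\operatorname{Re}\int e^{s^2z\cdot z/2-z\cdot x}\Big[\chi(b)\frac{e^{z\cdot y}}{M(z)}+(1-\chi(b))\frac{e^{a\cdot y}U_{a,b,\tau/|b|}(y)}{M(a)}\Big]\frac{db}{(2\pi)^D}.$$
For $|b|\ge\beta_1$, Lemma A.1 with $A\le e^{4r|b|}$ gives $|U_{a,b,\tau/|b|}(y)|\le e^{C|b|^2+\tau|y|}$. So the integral converges absolutely.

The operator $T$ maps the bracket to $e^{z\cdot\theta}$. Fourier inversion therefore gives
$$\mathbb E\,q_a(\theta+\epsilon,x)=\gamma_s(x-\theta)\qquad\text{for every }a.\tag{10}$$

### C.3 Positivity

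Write $u=x-y$, $\xi=u/s^2$ and $\lambda=x/s^2$. Define
$$\Psi(z)=\frac{e^{s^2z\cdot z/2}}{M(z)},\qquad F_u(z)=\Psi(z)e^{-z\cdot u},\qquad g(u)=\frac{\gamma_s(u)}{M(\xi)}.$$
The low-frequency part of $q_a$ is the real number
$$J_a(u)=\int\chi(b)F_u(a+ib)\frac{db}{(2\pi)^D}.$$
For any $\Phi$ holomorphic on the tube $|\operatorname{Im}z|<\beta$, integration by parts gives
$$\nabla_a\int\chi(b)\Phi(a+ib)\,db=i\int\nabla\chi(b)\,\Phi(a+ib)\,db.\tag{11}$$
Both $1-\chi$ and $\nabla\chi$ vanish for $|b|<\beta_1$, and $|e^{s^2z\cdot z/2}|=e^{s^2(|a|^2-|b|^2)/2}$. The bound on $U$, together with (9) and (11), thus yields
$$|q_a(y,x)-J_a(u)|+|\nabla_aJ_a(u)|\le C\omega F_u(a).\tag{12}$$

At $a=\xi$, completing the square gives, with $B\sim\mathcal N(0,s^{-2}I)$,
$$J_\xi(u)=g(u)\,\mathbb E\frac{\chi(B)}{M_\xi(iB)}=(1+o(1))\,g(u).$$
The last step uses (9) and $|M_\xi(ib)-1|\le r|b|$.

Next, $F_u(a)=e^{s^2(|a-\xi|^2-|\xi|^2)/2}/M(a)$. By (4), whenever $|a-\xi|\le\ell_1$,
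$$\omega F_u(a)\le Cs^D\omega e^{s^2\ell_1^2/2}g(u)=o(1)\,g(u).\tag{13}$$
Since $|\lambda-\xi|\le\ell$, we may apply (12) and (13) along the segment from $\xi$ to $\lambda$. This gives
$$q_\lambda(y,x)=(1+o(1))\,g(u)>0.\tag{14}$$

### C.4 Normalization

The correction in Section B.4 alone would lose the sharp constant. We first cancel most of the mass error by a telescoping sum.

Let $\Omega=K_{2\beta s^2}$, and fix an integer $k\ge2\beta/(\ell_1-\ell)$. For $1\le j\le k$, put
$$d_j(y,x)=\mathbf 1_\Omega(x)\big(q_{j\lambda/k}-q_{(j-1)\lambda/k}\big)(y,x),\qquad\lambda=x/s^2,$$
and define
$$Q_1(y,x)=q_\lambda(y,x)-\sum_{j=1}^k(k/j)^D\,d_j(y,kx/j).$$
By (10), $T$ annihilates each $d_j(\cdot,x)$. Hence $\mathbb E\,Q_1(\theta+\epsilon,x)=\gamma_s(x-\theta)$.

**The correction preserves positivity.** Suppose that $x'=kx/j\in\Omega$. The two base points in $d_j(y,x')$ are $\lambda$ and $(1-1/j)\lambda$, where $\lambda=x/s^2$. Their distance is at most $2\beta/k\le\ell_1-\ell$. So every $a$ between them satisfies $|a-\xi|\le\ell_1$.

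Such an $a$ also satisfies $a\cdot(x'-x)\ge0$, and hence $F_{x'-y}(a)\le F_u(a)$. Applying (12) at $x'$, followed by (13), gives $d_j(y,x')=o(1)g(u)$. Since $k$ is fixed, (14) implies
$$Q_1(y,x)=(1+o(1))\,g(u).\tag{15}$$

**The remaining mass error is small.** The function $J_0$ is a Schwartz function with integral $\chi(0)\Psi(0)=1$. Changing variables and telescoping gives
$$h(y):=\int Q_1(y,x)\,dx-1=\int_{\Omega^c}q_\lambda\,dx+\int_\Omega(q_0-J_0)\,dx-\int_{\Omega^c}J_0\,dx.$$
On $\Omega^c$ we have $|u|\ge\beta s^2$. The first term is $O(\omega)$, by (14), the bound $g(u)\le\gamma_s(u)e^{r|u|/s^2}$ and $\beta>\beta_1$. The second is $O(s^{2D}\omega)$, by (12) and $F_u(0)=1$.

For the third term, note that on $|a|\le\beta$, $|b|\le\beta_2$, all derivatives of $\Psi$ of order at most $2D$ are bounded by $Cs^{4D}e^{s^2(|a|^2-|b|^2)/2}$. Integration by parts gives
$$|u|^{2D}J_0(u)=\int(-\Delta_b)^D\big[\chi(b)\Psi(ib)\big]e^{-ib\cdot u}\frac{db}{(2\pi)^D}.$$
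The terms in which a derivative falls on $\chi$ are $O(s^{4D}\omega)$. The remaining term is $(2\pi)^{-D}\int\chi(b)\Phi(ib)\,db$, where $\Phi(z)=(\Delta^D\Psi)(z)e^{-z\cdot u}$.

Apply (11) along $a=tu/|u|$, for $0\le t\le\beta$. Because $|u|\ge\beta s^2$, on this path
$$|\Phi(a+ib)|\le Cs^{4D}e^{-s^2(t^2+|b|^2)/2}.$$
Both the integral at $t=\beta$ and its derivative along the path are therefore $O(s^{4D}\omega)$. It follows that $|J_0(u)|\le Cs^{4D}\omega|u|^{-2D}$ on $\Omega^c$, and this bound is integrable. Altogether,
$$|h(y)|\le Cs^{4D}\omega .$$

**The final kernel.** For $|x|\le1$, (15) gives $Q_1(y,x)\ge cs^{-D}e^{-s^2\ell_1^2/2}$. This exceeds the bound on $|h(y)|$ by an exponentially large factor. So for large $s$,
$$Q(y,x)=Q_1(y,x)-h(y)\frac{\mathbf 1_{K_1}(x)}{\operatorname{vol}K_1}$$
is a probability density in $x$.

If $L+r\le\ell s^2$, integrating $\mathbb E\,Q_1(\theta+\epsilon,x)=\gamma_s(x-\theta)$ over $x$ shows that $Th=0$ on $K_L$. Hence $Q$ is lossless and stable on $K_L$. This proves part 2. The limit of $s_*(L)^2/L$ follows from parts 1 and 2 on letting $\ell\uparrow\beta$. ∎

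## D Obstructions: Proof of Theorem 3.3

If $\rho$ is Gaussian with covariance $\Sigma\preceq s^2I$, adding an independent $\mathcal N(-\mathbb E\epsilon,s^2I-\Sigma)$ vector is a lossless stable kernel. For the converse, let $Q$ be stable.

**Case (a).** Draw $\theta\sim\mathcal N(0,R^2I)$. By dominated convergence, the total variation distance between the laws of $(\epsilon,\theta+\epsilon)$ and $(\epsilon,\theta)$ tends to zero as $R\to\infty$. In each pair, call the second coordinate $y$, draw $x$ from $Q(y,\cdot)$, and form $x-y+\epsilon$.

The first pair yields the measure $(1-\delta)\gamma_s$. The second yields $\rho*\nu_R$, where $\nu_R$ is the sub-probability law of $x-y$. So $\rho*\nu_R\to(1-\delta)\gamma_s$ in total variation.

The measures $\nu_R$, $R\in\mathbb N$, are then tight, and any weak limit point $\nu$ satisfies $\rho*\nu=(1-\delta)\gamma_s$. Cramér's theorem states that both convolution factors of a Gaussian law are Gaussian. Hence $\rho$ is Gaussian with covariance $\preceq s^2I$.

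**Case (b).** For bounded $F$, we have $|\partial^\alpha TF|\le\|F\|_\infty C^{|\alpha|+1}\alpha!$, so $TF$ is real analytic. Evaluated on any Borel set, both sides of (1) are thus analytic in $\theta$. The identity extends from $K$ to $\mathbb R^D$, and case (a) applies.

**Lipschitz log-density.** For $\theta\ne\theta'$, there is $C$ with $\rho(y-\theta)\le C\rho(y-\theta')$ for all $y$. Applying $Q$ would give $\mathcal N(\theta,s^2I)\le C\,\mathcal N(\theta',s^2I)$ as measures. This is impossible, because the Gaussian likelihood ratio is unbounded. ∎

## E Pooling for General Noises: Proof of Theorem 3.4

We use the following case of the theorem of Keane and O'Brien (1994). Let $I\subset(0,1)$ be a compact interval and let $\psi:I\to(0,1)$ be continuous. Then a coin of bias $\psi(p)$ can be simulated from almost surely finitely many tosses of a coin of unknown bias $p\in I$.

**Density.** Define $T$ as in Appendix A. The functions $Tg$, $g\in C_0(\mathbb R^D)$, are dense in $C(K_L)$. Indeed, a finite signed measure $\mu$ on $K_L$ that annihilates them satisfies $\mu*\rho=0$. Since $\hat\rho\ne0$ near the origin, the entire function $\hat\mu$ vanishes on a real neighbourhood of the origin. So $\mu=0$, and the Hahn–Banach theorem gives the claim.

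**Reduction to a coin.** The envelope $e(x)=2\max_{\theta\in K_L}\gamma_s(x-\theta)$ is integrable. Propose $x$ with density proportional to $e$. By rejection sampling, it suffices to accept with probability $\int\varphi\,dp_0$, where $\varphi(\theta)=\gamma_s(x-\theta)/e(x)\in(0,\frac12]$.

**A positive series.** Let $c$ be the largest power of $1/2$ with $c\le\min_{K_L}\varphi$, and put $c_k=c4^{-k}$. Fix a dense sequence in $C_0(\mathbb R^D)$. For $k\ge1$, let $g_k$ be its first member satisfying
$$c_k\le\varphi-Tg_k\le2c_k\quad\text{on }K_L.$$
These choices are measurable in $x$.

Put $g_0=0$, $w_1=3/5$ and $w_k=8c_k$ for $k\ge2$, so that $\sum_kw_k<1$. On $K_L$ we have $Tg_1\in[c/2,1/2]$, and $T(g_k-g_{k-1})\in[2c_k,7c_k]$ for $k\ge2$. For $y\sim p_0*\rho$ and $G_k=(g_k-g_{k-1})/w_k$, it follows that
$$\pi_k:=\mathbb EG_k(y)\in[c/2,\,7/8],\qquad\sum_kw_k\pi_k=\int\varphi\,dp_0 .$$

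**The procedure.** Choose $k$ with probability $w_k$, and reject with the remaining probability. Let $A_k$ be the least integer greater than $\sup|G_k|$. For a fresh noisy sample $y$, toss a coin of bias $(1+G_k(y)/A_k)/2$. Its unconditional bias is $(1+\pi_k/A_k)/2$, which lies in a known compact subinterval of $(0,1)$.

The Keane–O'Brien theorem converts independent coins of this kind into one coin of bias $\pi_k$. Accept $x$ if that coin shows heads. The acceptance probability is exactly $\int\varphi\,dp_0$. The number of proposals is geometric, and each uses finitely many samples almost surely. ∎
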